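\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage[leqno]{amsmath}
\usepackage{amssymb,amsthm,enumitem}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{setup}{Setup}[section]
\numberwithin{equation}{section}

\def\R{{\mathbb R}}
\def\E{{\mathbb E}}
\def\PP{{\mathbb P}}
\def\bA{{\bf A}}
\def\cA{{\mathcal A}}
\def\cF{{\mathcal F}}
\def\cN{{\mathcal N}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator*{\argmin}{argmin}

\title{Sharp Lower Bounds on Jacobian Evaluations for\\ Gaussian Quadratic Measurements Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

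\begin{document}
\maketitle

\begin{abstract}
\noindent
The gradient regularized Newton method of Fan, Sun, Yan and Zhou recovers a signal from quadratic measurements using one Jacobian per iteration. Without noise, it converges with order $1+\delta<2$ after a first phase of unspecified length. We determine how much faster any randomized method can be if it reads the measurement matrices only through Jacobians and these matrices are real Gaussian. Consider $n$ noiseless measurements of a Gaussian signal in $\R^p$, with $n/p\to\alpha\in(1,\infty)$. The optimal number of Jacobians for reaching relative error $\epsilon\in[\exp(-2^{p^{1/4}}),1/2]$, with any fixed probability in $(0,1)$, is
\[
\frac{\log p}{\log(2n/p)}+\log_2\log\frac1\epsilon+O(1).
\]
We also find the asymptotically best progress that a single step can make, and a regularized Gauss--Newton step that attains it. Next, consider a unit signal, Gaussian noise of level $\varsigma>0$, and $n$ at least a large multiple of $(1+\varsigma^2)p$. Then no such method approaches the least squares estimator superlinearly during its first $cp$ steps, for a small constant $c$. The best linear rate is $\varsigma\sqrt{p/(2n)}$, up to a factor arbitrarily close to one, and a Gauss--Newton method with momentum attains it locally.

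\vspace{0.3cm}
\noindent{\bf Mathematics Subject Classification}~ 90C26, 90C60, 65H10
\end{abstract}

\section{Introduction}
Quadratic measurements regression extends phase retrieval from rank-one measurement matrices to general symmetric ones. One observes
\begin{equation}
b_i=\langle x^*,A_ix^*\rangle+\varepsilon_i,\qquad i\in[n]:=\{1,\ldots,n\},\tag{QMR}\label{QMR}
\end{equation}
and wants to find $x^*\in\R^p$ up to sign. Put $\bA(x):=(A_1x,\ldots,A_nx)^T\in\R^{n\times p}$ and $Q(x):=\bA(x)x$. The least squares estimator minimizes
\begin{equation}\label{LS}
f(x):=\frac1{4n}\|Q(x)-b\|^2 .
\end{equation}
The Jacobian of $Q$ is $2\bA(x)$, and evaluating it takes one pass over $A_1,\ldots,A_n$. Together with $b$, it gives $f(x)$, the gradient $\nabla f(x)=\frac1n\bA(x)^T(Q(x)-b)$ and the Gauss--Newton matrix $H(x):=\frac2n\bA(x)^T\bA(x)$.

Fan, Sun, Yan and Zhou \cite{FSYZ} minimize \eqref{LS} by a gradient regularized Newton method (GRNM). It first takes gradient steps, whose number must be sufficiently large but is not quantified. It then moves along $-(H(x)+\beta\|\nabla f(x)\|^\delta I)^{-1}\nabla f(x)$, where $\beta>0$ and $\delta\in(0,1)$. Their Theorem 5.1 gives convergence to $\pm x^*$ with order $1+\delta$ in the noiseless case, and their Theorem 5.3 states that the convergence is superlinear in probability in the noisy case.

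Three questions follow. How short can the first phase be? Can a method that remembers all earlier Jacobians exceed order two? How fast can it converge when there is noise? We answer them for the real Gaussian ensemble used in the experiments of \cite{FSYZ}.

\subsection{Related work}
{\bf (a) Lower bounds.} In the worst case over smooth systems in several variables, memory does not raise the order of Newton's method within the class of stationary iterations studied by Wo\'zniakowski \cite{Woz}. A term of order $\log\log(1/\epsilon)$ is necessary for deterministic second-order methods in strongly convex optimization \cite{ASS}. Yudin and Gasnikov \cite{YG} recently gave lower complexity bounds and matching Gauss--Newton methods for general nonlinear systems. These worst-case results do not constrain the behavior on random quadratic systems.

The closest work to ours concerns matrix--vector queries to a random matrix. Simchowitz, El Alaoui and Recht \cite{SER} showed that the overlap of the queries with a planted eigenvector grows at most geometrically, which determines the query complexity of principal component analysis up to a constant factor. Related bounds for linear systems appear in \cite{Sim,BHSW}. We borrow from this line of work the reduction to orthonormal queries and the recursion between information and overlap; the latter also appears in \cite{PW}. Celentano, Montanari and Wu \cite{CMW,MW} found the optimal error of general first-order methods after a fixed number of iterations in regression and low-rank models. Theorem \ref{thm-step} is a result of that kind for Jacobian queries. It allows arbitrary measurable updates, a growing number of steps, and errors that are doubly exponentially small in the number of steps.

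{\bf (b) Algorithms.} Huang, Gupta and Dokmani\'c \cite{HGD} solved random quadratic systems by spectral initialization and gradient descent when $n/p$ is large. Quadratic convergence of Gauss--Newton methods is known for phase retrieval \cite{GX} and, with a sample size of optimal order, for low-rank matrix sensing \cite{WCXY}. Message passing for matrix sensing at a fixed sampling ratio was analyzed in \cite{SSZ} by the non-rigorous replica method. Our matching algorithm combines Lanczos steps with mutually orthogonal increments, a device also used in \cite{MW,MS}. The momentum step in Section \ref{sec-noise} is the classical one of \cite{GV,Pol}. We know of no earlier result that determines the number of Jacobian evaluations for a random quadratic system up to an additive constant.

\subsection{Contributions}
All results are for real Gaussian matrices. Items I--III concern noiseless data with $n/p\to\alpha\in(1,\infty)$, and the signal in I and II is Gaussian. Define
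\begin{equation}\label{def-T}
T(\epsilon):=\frac{\log p}{\log(2n/p)}+\log_2\log\frac1\epsilon .
\end{equation}
\begin{itemize}
\item[I.] Let $e_k$ be the squared distance from the signal to the span of the first $k$ queries. For every method, with high probability, $e_{k+1}\ge(1-o(1))F(e_k)$ for all $k\le p^{1/3}$, where $F$ is the explicit function \eqref{F-closed}; see Theorem \ref{thm-step}. Near zero, $F(e)\sim e^2/(2\alpha-2)$.
\item[II.] To reach relative error $\epsilon\in[\exp(-2^{p^{1/4}}),1/2]$ with a fixed positive probability, every method needs $T(\epsilon)-O(1)$ Jacobians; see Theorem \ref{thm-lower}. So the first phase must grow with the dimension, and in this range the order $1+\delta$ cannot be raised beyond two.
\item[III.] For every nonzero signal, an explicit polynomial-time method needs only $T(\epsilon)+O(1)$ Jacobians, with any fixed probability below one; see Theorem \ref{thm-upper}. Its middle phase attains the bound in I.
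\item[IV.] For a unit signal and Gaussian noise of level $\varsigma>0$, put $\rho:=\varsigma\sqrt{p/(2n)}$ and fix $\gamma\in(0,1)$. If $p$ and $n/((1+\varsigma^2)p)$ are large, then with high probability the $k$th query of any given method is at distance at least $((1-\gamma)\rho)^{k+1}$ from the least squares estimator, for all $k\le c(\gamma)p$. The rate $(1+\gamma)\rho$ is attained locally. See Theorems \ref{thm-noise-lower} and \ref{thm-noise-upper}.
\end{itemize}
The lower bounds count Jacobians and put no limit on other computation. They are not bounds on running time for algorithms that read the matrices in another way, for instance by forming the whole matrix $\sum_ib_iA_i$ or the exact Hessian.

\subsection{Paper outline}
Section \ref{sec-pre} defines the class of methods and computes the likelihood of what they observe. Section \ref{sec-lower} proves the noiseless lower bounds, and Section \ref{sec-alg} gives the matching algorithm. Section \ref{sec-noise} treats noise, and Section \ref{sec-con} concludes.

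\section{Preliminaries}\label{sec-pre}
We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\sigma_{\min}$ for the least singular value. Let $\dist(x,y):=\min\{\|x-y\|,\|x+y\|\}$, and let $\KL$ denote relative entropy. ``With high probability'' means with probability tending to one as $p\to\infty$. The symbol $o(1)$ denotes a quantity bounded by a deterministic null sequence that depends neither on the step $k$ nor on the method. Until the end of Section \ref{sec-alg}, the positive constants $c,C$ depend only on $\alpha$ unless stated otherwise.

\subsection{The model and the class of methods}
\begin{setup}\label{set-A}
Throughout the paper, $A_i=(B_i+B_i^T)/2$, where $B_1,\ldots,B_n\in\R^{p\times p}$ have independent $N(0,1)$ entries.
\end{setup}
Thus $A_i$ is a standard Gaussian vector in the space of symmetric matrices with the Frobenius inner product. For symmetric $M$ and $u\in\R^p$,
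\begin{equation}\label{cov}
\langle A_i,M\rangle\sim N(0,\|M\|_F^2),\qquad A_iu\sim N\big(0,\tfrac12(\|u\|^2I+uu^T)\big).
\end{equation}

\begin{setup}\label{set-clean}
The noise is zero, $x^*\sim N(0,I/p)$ is independent of the matrices, and $n/p\to\alpha\in(1,\infty)$.
\end{setup}

\begin{definition}\label{def-method}
A Jacobian method receives $b$ and an independent random seed, and queries points $x^1,x^2,\ldots\in\R^p$. The point $x^{k+1}$ may be any measurable function of the seed, $b$ and $\bA(x^1),\ldots,\bA(x^k)$.
\end{definition}

We regard an output formed after $k$ queries as the point $x^{k+1}$. Let $v_1,v_2,\ldots$ be obtained from the queries by Gram--Schmidt orthonormalization, and put $V_k:={\rm span}\{v_1,\ldots,v_k\}$. If $x^k\in V_{k-1}$, we use the seed to draw $v_k$ uniformly from the unit sphere of $V_{k-1}^\perp$. Let $\cF_k$ be generated by the seed, $b$ and $\bA(v_1),\ldots,\bA(v_k)$. Since $\bA$ is linear, $v_{k+1}$ is $\cF_k$-measurable. Let $\Pi_k$ be the orthogonal projector onto $V_k^\perp$, and set
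\[
w_k:=\Pi_kx^*,\qquad u_k:=x^*-w_k,\qquad e_k:=\|w_k\|^2 .
\]
Every $x\in V_k$, including $x^k$, satisfies $\dist(x,x^*)^2\ge e_k$.

\begin{remark}
If $\bA(x)$ is known, one query at a direction $d$ gives $\bA(x+td)$ for all $t$. So an iteration of GRNM costs one query, line search included, and its iterates lie in the span of the queries. The same holds for gradient, Levenberg--Marquardt and quasi-Newton methods, and for spectral initialization by power or Lanczos iterations.
\end{remark}

\subsection{What the queries reveal}
The first lemma is the usual conditioning argument for adaptive queries; compare \cite{SER,BHSW}.

\begin{lemma}\label{lem-fresh}
Let $V_0$ be a fixed subspace. Let $\cF_0$ be generated by $\{\bA(v):v\in V_0\}$ and by variables independent of the matrices. Suppose that $v_{k+1}\perp V_k$ is an $\cF_k$-measurable unit vector, $V_{k+1}=V_k+\R v_{k+1}$ and $\cF_{k+1}=\sigma(\cF_k,\bA(v_{k+1}))$. Then $A_i-\Pi_kA_i\Pi_k$ is $\cF_k$-measurable. Given $\cF_k$, the blocks $\Pi_kA_i\Pi_k$ are independent standard Gaussian symmetric matrices on $V_k^\perp$.
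\end{lemma}
\begin{proof}
Knowing $A_i$ on $V_k$ is the same as knowing $A_i-\Pi_kA_i\Pi_k$. The map $M\mapsto\Pi_kM\Pi_k$ is an orthogonal projection, and orthogonal components of a standard Gaussian vector are independent. This proves the claim for $k=0$. For the induction step, condition on $\cF_k$ and use the orthogonal decomposition
\begin{equation}\label{split}
\Pi_kA_i\Pi_k=X_i+\Pi_{k+1}A_i\Pi_{k+1},
\end{equation}
of which query $k+1$ reveals exactly the parts $X_i$.
\end{proof}

The lemma does not apply directly to \eqref{QMR}, because $b$ depends on the unseen blocks. The next lemma accounts for this dependence exactly.

\begin{lemma}\label{lem-like}
Let $\varepsilon=0$, and let $x^*$ be independent of the matrices and either $N(0,I/p)$ or uniform on the unit sphere. Let $\PP'$ be the law obtained from the true law $\PP$ by replacing $b$ with an independent $N(0,I_n)$ vector. For $k<p$ we have $e_k>0$ almost surely. Define
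\[
\xi_k:=\big(b-Q(u_k)-2\bA(u_k)w_k\big)/e_k,\qquad D_k:=\|\xi_k\|^2-n.
\]
\begin{itemize}[leftmargin=20pt]
\item[i)] On $\sigma(x^*,\cF_k)$, the density of $\PP$ with respect to $\PP'$ is $L_k:=e_k^{-n}\exp\{(\|b\|^2-\|\xi_k\|^2)/2\}$.
\item[ii)] $\E D_k^2\le3n(k+1)$, and $\E[D_k\mid x^*,\cF_{k-1}]=(e_k/e_{k-1})^2D_{k-1}$ if $k\ge1$.
\end{itemize}
\end{lemma}
\begin{proof}
i) Put $R_k:=e_k\xi_k=b-Q(x^*)+Q(w_k)$, and let $\phi_e$ be the density of $N(0,e^2I_n)$. We prove by induction that $e_k>0$, that the density is $\phi_{e_k}(R_k)/\phi_1(b)=L_k$, and the following statement: under $\PP$, given $(x^*,\cF_k)$, the blocks $\Pi_kA_i\Pi_k$ are standard Gaussian conditioned on $Q(w_k)=R_k$. For $k=0$, all three claims follow from \eqref{cov}.

Assume them for $k<p-1$. Under $\PP'$, the proper subspace $V_{k+1}$ is independent of $x^*$, so $e_{k+1}>0$ almost surely. This event belongs to $\sigma(x^*,\cF_k)$, so it is almost sure under $\PP$ too.

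Now condition on $(x^*,\cF_k)$ and use \eqref{split}. Under $\PP'$, Lemma \ref{lem-fresh} shows that $X=(X_i)$ and the new blocks are independent. We have $Q(w_k)=\ell(X)+Q(w_{k+1})$ with $\ell$ linear. Here $Q(w_{k+1})\sim N(0,e_{k+1}^2I_n)$ depends only on the new blocks, and $R_{k+1}=R_k-\ell(X)$. Conditioning on $Q(w_k)=R_k$ therefore multiplies the density of $X$ by $\phi_{e_{k+1}}(R_{k+1})/\phi_{e_k}(R_k)$. Given $X$, it conditions the new blocks on $Q(w_{k+1})=R_{k+1}$. This completes the induction.

ii) The same decomposition shows that $R_{k+1}$ has the law of one of two independent Gaussian summands, given that their sum is $R_k$. With $a:=e_{k+1}/e_k$ and $h:=1-a^2$, this gives $\xi_{k+1}\sim N(a\xi_k,hI_n)$ conditionally on $(x^*,\cF_k)$. Hence $D_{k+1}$ has conditional mean $a^2D_k$ and conditional second moment
\[
a^4D_k^2+4a^2h(D_k+n)+2h^2n\le D_k^2+1+2n .
\]
We used $4D_k\le D_k^2+4$, $4a^2h\le1$ and $4a^2h+2h^2\le2$. Since $\E D_0^2=2n$, the claim follows.
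\end{proof}

\subsection{Properties of the Jacobian}
Let $\mu_\alpha$ be the Marchenko--Pastur law, that is, the limiting spectral distribution of $G^TG/n$ for a standard Gaussian $G\in\R^{n\times p}$. It has a density and mean one, and its support is $[(1-\alpha^{-1/2})^2,(1+\alpha^{-1/2})^2]$. Its Stieltjes transform $m(z)=\int(t-z)^{-1}d\mu_\alpha(t)$ satisfies $1/m=-z+1/(1+m/\alpha)$; see \cite[Chapter 3]{BS}.

\begin{lemma}\label{lem-jac}
Under Setup \ref{set-clean}, there is $r_0=r_0(\alpha)>0$ such that the following hold with high probability.
\begin{itemize}[leftmargin=20pt]
\item[i)] $\|x^*\|=1+o(1)$, and $\|\bA(u)\|\le C\sqrt n\|u\|$ for all $u$.
\item[ii)] $\sigma_{\min}(\bA(x))\ge c\sqrt n$ whenever $\dist(x,x^*)\le r_0$.
\item[iii)] For all unit vectors $u$, the spectral distribution function of $H(u)$ is uniformly within $o(1)$ of the distribution function of $\mu_\alpha$.
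\end{itemize}
\end{lemma}
\begin{proof}
i) The first claim is the law of large numbers. For unit $y,u,v$, the variable $\langle y,\bA(u)v\rangle$ is centered Gaussian with variance at most one. Its supremum is at most four times its largest absolute value on a product of $1/4$-nets with at most $9^{n+2p}$ elements. A union bound gives the second claim.

ii) By \eqref{cov}, given $x^*$ we can write $\bA(x^*)=G(\|x^*\|^2I+x^*x^{*T})^{1/2}/\sqrt2$ with $G$ standard Gaussian. Also $\sigma_{\min}(G)\ge\sqrt n-\sqrt p-t$ with probability at least $1-\exp(-t^2/2)$ \cite[Theorem II.13]{DS}. This gives the bound at $\pm x^*$, and i) extends it to a ball.

iii) Fix a bounded $1$-Lipschitz function $h$, and let $Z(u)$ be the average of $h$ over the singular values of $\sqrt{2/n}\,\bA(u)$. For a fixed unit $u$, the matrix $\sqrt2\bA(u)$ is a rank-one perturbation of a standard Gaussian matrix. So $\E Z(u)\to\int h(\sqrt t)\,d\mu_\alpha(t)$.

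As in \cite{GZ}, the Hoffman--Wielandt inequality shows that $Z(u)$ is a $\sqrt{2/(np)}$-Lipschitz function of $(A_1,\ldots,A_n)$. Gaussian concentration gives $\PP(|Z(u)-\E Z(u)|>\theta)\le2\exp(-np\theta^2/4)$. For fixed $\theta$, this permits a union bound over a $\theta$-net of size $(3/\theta)^p$. By i), $Z$ is $C$-Lipschitz in $u$, so the convergence is uniform in $u$. Finally, $\mu_\alpha$ has a continuous distribution function, so finitely many functions $h$ control the uniform distance to any given accuracy.
\end{proof}

\section{Lower Bounds for the Noiseless Model}\label{sec-lower}
We first bound the progress while the overlap with the signal is small. We then analyze a single step at an arbitrary error level, and finally combine the two results.

\subsection{The initial phase}
\begin{prop}\label{prop-init}
Under Setup \ref{set-clean}, for large $p$, every Jacobian method satisfies
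\[
\E\log\frac{\|x^*\|^2}{e_k}\le\frac Cp\Big(\frac{2n}p\Big)^k,\qquad k\le p^{1/3}.
\]
\end{prop}
\begin{proof}
Condition on $\|x^*\|$ and absorb the resulting rescaling of $b$ into the method. We may then assume that $x^*$ is uniform on the unit sphere. Put $t_k:=\log(1/e_k)$. Now $\xi_0=b$, so $\log L_k=nt_k+(D_0-D_k)/2$.

Let $h_j:=1-(e_{j+1}/e_j)^2$, so that $0\le h_j\le\min\{1,2(t_{j+1}-t_j)\}$. For $\theta\in(0,1)$ we have $D_j\le\theta n+D_j^2/(4\theta n)$. Lemma \ref{lem-like} ii) gives
\begin{equation}\label{info}
\E\log L_k=n\E t_k+\frac12\sum_{j<k}\E[h_jD_j]\le(1+\theta)n\E t_k+\frac{k^2}\theta .
\end{equation}
The variable $t_{k+1}$ is $\sigma(x^*,\cF_k)$-measurable. By the variational formula for relative entropy, for $s>0$,
\begin{equation}\label{DV}
s\,\E t_{k+1}\le\E\log L_k+\log\E'[e_{k+1}^{-s}].
\end{equation}
Put $m:=k+1$ and $a:=p/2-m$. Under $\PP'$, the signal is independent of $V_{k+1}$. Enlarging $V_{k+1}$ to dimension $2m$ shows that $e_{k+1}$ dominates a ${\rm Beta}(a,m)$ variable. For $s=(1-\theta)a$ we get
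\[
\E'[e_{k+1}^{-s}]\le\prod_{j=0}^{m-1}\frac{a+j}{a+j-s}\le\theta^{-m}.
\]
Choose $\theta=(k+2)^{-2}$ and set $Z_k:=p(2n/p)^{-k}\E t_k$. Since $2n/p\ge2$, inequalities \eqref{info} and \eqref{DV} yield
\[
Z_{k+1}\le\frac{1+(k+2)^{-2}}{(1-(k+2)^{-2})(1-2(k+1)/p)}\Big(Z_k+2^{1-k}(k+2)^4\Big).
\]
The product of the prefactors over $k\le p^{1/3}$ is bounded, the added terms are summable, and $Z_0=0$. Hence $Z_k\le C$.
\end{proof}

\subsection{The best possible step}
For $e\in(0,1]$ define
\begin{equation}\label{def-F}
F(e):=\int\frac{e^2}{e^2+2\alpha(1-e)t}\,d\mu_\alpha(t),
\end{equation}
and put $F(e):=1$ for $e>1$. This function is continuous and nondecreasing. By the equation for the Stieltjes transform, $F(e)$ is the positive root $y$ of $2(1-e)y^2+B_ey=e^2$, where $B_e:=e^2+2(\alpha-1)(1-e)$. Thus
\begin{equation}\label{F-closed}
F(e)=\frac{2e^2}{B_e+\sqrt{B_e^2+8(1-e)e^2}},\qquad 0<e\le1 .
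\end{equation}
Jensen's inequality in \eqref{def-F}, and substitution of $y=e$ in the quadratic equation, give
\begin{equation}\label{F-bounds}
e^2/(2\alpha)\le F(e)<e,\qquad 0<e<1 .
\end{equation}

Suppose that a method were told $u_k$. It would then face the linear regression
\[
y=2Jw_k+Q(w_k),\qquad\text{where}\quad y:=b-Q(u_k),\quad J:=\bA(u_k)|_{V_k^\perp}.
\]
The error term $Q(w_k)$ has influenced all earlier queries, and its level $e_k$ depends on the unknown. We show that, once a slightly blurred value of $e_k$ is also revealed, the posterior of $w_k$ is nevertheless close to a Gaussian law.

Let $g\sim N(0,1)$ be independent of everything else, and define
\begin{equation}\label{ridge}
\begin{gathered}
\bar e_k:=e_k\exp(g/\sqrt p),\qquad \Sigma_k:=(pI+4J^TJ/\bar e_k^2)^{-1},\\
\hat w_k:=\argmin_{w\perp V_k}\ \|y-2Jw\|^2+p\bar e_k^2\|w\|^2 .
\end{gathered}
\end{equation}
Here $\Sigma_k$ is an operator on $V_k^\perp$.

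\begin{lemma}\label{lem-trace}
Under Setup \ref{set-clean}, with high probability, for all $k\le p^{1/3}$,
\[
p\|\Sigma_k\|\le Ce_k^2\qquad\text{and}\qquad\tr\Sigma_k=(1+o(1))F(e_k).
\]
\end{lemma}
\begin{proof}
Assume the conclusions of Lemma \ref{lem-jac} and $|g|\le\log p$. If $e_k\le r_0^2$, then $\sigma_{\min}(J)\ge c\sqrt n$, which gives the first bound. Otherwise that bound follows from $p\|\Sigma_k\|\le1$.

Let $t_1,\ldots,t_{p-k}$ be the eigenvalues of the compression of $H(u_k/\|u_k\|)$ to $V_k^\perp$, with any unit vector used if $u_k=0$. Then
\[
\tr\Sigma_k=\frac1p\sum_jh(t_j),\qquad h(t):=\frac{\bar e_k^2}{\bar e_k^2+2(n/p)\|u_k\|^2t}.
\]
By interlacing and Lemma \ref{lem-jac} iii), the distribution function of the $t_j$ is within $o(1)$ of that of $\mu_\alpha$. The function $h$ is nonincreasing, and $h(t_j)\le p\|\Sigma_k\|\le Ce_k^2$. Since $\|u_k\|^2=1-e_k+o(1)$, the denominator of $h$ is bounded below by a positive constant on the support of $\mu_\alpha$. So $h\le Ce_k^2$ there as well. Integration by parts gives
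\[
\tr\Sigma_k=\int h\,d\mu_\alpha+o(e_k^2)=(1+o(1))F(e_k)+o(e_k^2).
\]
Now use $F(e_k)\ge ce_k^2$, which follows from \eqref{F-bounds}.
\end{proof}

We need two standard inequalities. Let $\nu=N(m,\Sigma)$, and let $\pi$ be a probability law such that $\sqrt{d\pi/d\nu}$ is continuously differentiable. Then, for every measurable set $S$,
\begin{equation}\label{LSI}
\KL(\pi\|\nu)\le\frac12\int\Big\|\Sigma^{1/2}\nabla\log\frac{d\pi}{d\nu}\Big\|^2d\pi,\qquad
\pi(S)\le\frac{\KL(\pi\|\nu)+\log2}{\log(1/\nu(S))}.
\end{equation}
The first is the Gaussian logarithmic Sobolev inequality \cite{Gro}. The second follows from data processing applied to the indicator of $S$.

\begin{prop}\label{prop-post}
Under Setup \ref{set-clean}, consider any Jacobian method, and let $P_k$ be the orthogonal projector onto ${\rm span}\{\hat w_k,v_{k+1}\}$. With high probability, for all $k\le p^{1/3}$,
\[
\|w_k-\hat w_k\|^2=(1+o(1))F(e_k),\qquad\|P_k(w_k-\hat w_k)\|^2=o(1)F(e_k).
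\]
\end{prop}
\begin{proof}
Fix $k$ and drop it from $\bar e_k$, $\Sigma_k$ and $\hat w_k$. Let $\mathcal H:=\sigma(\cF_k,u_k,\bar e)$ and $e(w):=\|w\|^2$. By Lemma \ref{lem-like} i) and Bayes' formula, the law $\pi$ of $w_k$ given $\mathcal H$ has density on $V_k^\perp$ proportional to
\[
e(w)^{-n}\exp\Big\{-\frac p2\|w\|^2-\frac{\|y-2Jw\|^2}{2e(w)^2}-\frac p2\log^2\frac{\bar e}{e(w)}\Big\}.
\]
The law $\nu:=N(\hat w,\Sigma)$ has density proportional to $\exp\{-\frac p2\|w\|^2-\|y-2Jw\|^2/(2\bar e^2)\}$. Because of the squared logarithm, $\sqrt{d\pi/d\nu}$ and its gradient vanish at zero faster than any power of $\|w\|$. So \eqref{LSI} applies.

At $w=w_k$ we have $y-2Jw=e_k\xi_k$, and differentiation gives
\[
\nabla\log\frac{d\pi}{d\nu}(w_k)=2J^T\xi_k\Big(\frac1{e_k}-\frac{e_k}{\bar e^2}\Big)+(D_k+\sqrt p\,g)\frac{2w_k}{e_k}.
\]
Consider the $\mathcal H$-measurable event $G_k:=\{p\|\Sigma\|\le C_0\min\{\bar e,\tr\Sigma\}\}$. By Lemma \ref{lem-trace}, for a suitable $C_0=C_0(\alpha)$, all the events $G_k$ with $k\le p^{1/3}$ hold simultaneously with high probability. We always have $\|2\Sigma^{1/2}J^T\|\le\bar e$. Hence, on $G_k$,
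\[
\Big\|\Sigma^{1/2}\nabla\log\frac{d\pi}{d\nu}(w_k)\Big\|^2\le8\|\xi_k\|^2\sinh^2\frac g{\sqrt p}+\frac{8C_0}p(D_k+\sqrt p\,g)^2\exp\frac g{\sqrt p}.
\]
The variable $g$ is independent of $\xi_k$. By Lemma \ref{lem-like} ii), the right side has expectation at most $C(k+1)$. The first inequality in \eqref{LSI} and the tower property give
\begin{equation}\label{KL}
\E[1_{G_k}\KL(\pi\|\nu)]\le C(k+1).
\end{equation}
This bound holds however small $e_k$ is.

Let $\theta:=p^{-1/10}$, and let $S_k$ be the set of $w$ for which
\[
\big|\|w-\hat w\|^2-\tr\Sigma\big|>\theta\tr\Sigma\qquad\text{or}\qquad\|P_k(w-\hat w)\|^2>\theta\tr\Sigma .
\]
This set is determined by $\mathcal H$. On $G_k$ we have $\tr\Sigma/\|\Sigma\|\ge p/C_0$, and $P_k$ has rank at most two. Bernstein's inequality for weighted sums of squared Gaussians gives $\nu(S_k)\le3\exp(-c\theta^2p)$. By \eqref{LSI} and \eqref{KL}, for large $p$,
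\[
\sum_{k\le p^{1/3}}\PP(G_k\cap\{w_k\in S_k\})\le\sum_{k\le p^{1/3}}\frac{C(k+1)}{\theta^2p}=O(p^{-2/15}).
\]
Lemma \ref{lem-trace} now finishes the proof.
\end{proof}

\begin{theorem}[One-step bound]\label{thm-step}
Under Setup \ref{set-clean}, every Jacobian method satisfies, with high probability,
\[
e_{k+1}\ge(1-o(1))F(e_k)\qquad\text{for all }k\le p^{1/3}.
\]
\end{theorem}
\begin{proof}
The number $e_{k+1}$ is the squared distance from $w_k$ to the line $\R v_{k+1}$. The range of $P_k$ contains this line and $\hat w_k$. Therefore
\[
e_{k+1}\ge\|(I-P_k)w_k\|^2=\|w_k-\hat w_k\|^2-\|P_k(w_k-\hat w_k)\|^2,
\]
and Proposition \ref{prop-post} applies.
\end{proof}

\subsection{The number of Jacobians}
\begin{theorem}[Complexity lower bound]\label{thm-lower}
Assume Setup \ref{set-clean} and fix $\eta\in(0,1)$. There is $C=C(\alpha,\eta)$ such that the following holds for all large $p$. For every Jacobian method and every $\epsilon\in[\exp(-2^{p^{1/4}}),1/2]$, with probability at least $1-\eta$,
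\[
\dist(x,x^*)>\epsilon\|x^*\|\qquad\text{for all }k\le T(\epsilon)-C\text{ and all }x\in V_k .
\]
\end{theorem}
\begin{proof}
Let $K:=\lfloor\log p/\log(2n/p)\rfloor-C_1$. If the integer $C_1=C_1(\alpha,\eta)$ is large, Proposition \ref{prop-init} and Markov's inequality give $e_K\ge1/2$ with probability at least $1-\eta/2$. With high probability we also have $\|x^*\|^2<2$ and, by Theorem \ref{thm-step} and \eqref{F-bounds},
\[
e_{k+1}\ge\min\{e_k,1\}^2/(4\alpha),\qquad k\le p^{1/3}.
\]
This range contains every $k\le T(\epsilon)$ when $p$ is large.

On these events, $e_k\ge1/2>\epsilon^2\|x^*\|^2$ for $k\le K$. For $j\ge0$, induction gives $e_{K+j}\ge4\alpha(8\alpha)^{-2^j}$. If $j\le\log_2\log(1/\epsilon)-\log_2\log(8\alpha)$, this is at least $4\alpha\epsilon>\epsilon^2\|x^*\|^2$.
\end{proof}

\section{An Optimal Regularized Gauss--Newton Method}\label{sec-alg}
We now show that Theorems \ref{thm-step} and \ref{thm-lower} are sharp. The data in this section are noiseless.

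\subsection{Algorithmic framework}
Proposition \ref{prop-post} suggests taking $\hat w_k$ as the next step. This requires an approximation of $u_k$. Phase I of Algorithm \ref{alg} obtains one from Lanczos steps. Phase II updates it by the regularized steps \eqref{ridge}, and Phase III finishes with ordinary Gauss--Newton steps. If a minimizer is not unique, we take the one of least norm.

\begin{algorithm}[ht]
\SetAlgoLined
Choose $c_0>0$ and an integer $L$. Set $N=\|b\|/\sqrt n$, and draw $v_1$ uniformly from the unit sphere.

\emph{(Phase I: Lanczos steps)}

\For{$k=1,2,\ldots$}{
Query $v_k$. Set $h_k=\bA(v_k)^Tb/n$ and $\tau_k=\langle v_k,h_k\rangle$.

If $\tau_k\ge c_0N$ or $k=p$, set $K=k$ and leave the loop.

Set $v_{k+1}=\Pi_kh_k/\|\Pi_kh_k\|$.}

Set $z^K=\sum_{k\le K}\sqrt{|\tau_k|}\,v_k$, and obtain $\bA(z^K)$ by linearity.

\emph{(Phase II: orthogonal regularized steps)}

\For{$k=K,\ldots,K+L-1$}{
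$d^k=\argmin_{d\perp V_k}\ \|b-Q(z^k)-2\bA(z^k)d\|^2+\frac pN(N-\|z^k\|^2)^2\|d\|^2$.

Query $z^{k+1}=z^k+d^k$.}

\emph{(Phase III: Gauss--Newton steps)}

\For{$k=K+L,K+L+1,\ldots$}{
$d^k=\argmin_{d}\ \|b-Q(z^k)-2\bA(z^k)d\|^2$.

Query $z^{k+1}=z^k+d^k$.}
\caption{Orthogonal regularized Gauss--Newton method\label{alg}}
\end{algorithm}

Each iteration takes one query and $O(np^2)$ arithmetic operations. Multiplying $x^*$ by $t>0$ multiplies every $z^k$ by $t$. Rotating $x^*$, the matrices and $v_1$ together rotates every $z^k$. Hence the joint law of $K$ and the relative errors $\dist(z^k,x^*)/\|x^*\|$ is the same for all $x^*\ne0$. We may therefore pass freely between a fixed signal and Setup \ref{set-clean}.

\subsection{Convergence analysis}
\subsubsection{Analysis for Phase I}
\begin{lemma}\label{lem-I}
Let $\|x^*\|=1$ and $n/p\to\alpha\in(1,\infty)$, and fix $c_0>0$ small enough in terms of $\alpha$.
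\begin{itemize}[leftmargin=20pt]
\item[i)] With high probability, $\dist(z^K,u_K)=o(1)$ and $1/2\le e_K\le1-c_0/2$.
\item[ii)] For $\eta\in(0,1)$ and large $p$, we have $K\le\log p/\log(2n/p)+C(\alpha,\eta)$ with probability at least $1-\eta$.
\end{itemize}
\end{lemma}
\begin{proof}
Put $Y:=\sum_ib_iA_i/\|b\|$. Then $N=\langle x^*,Yx^*\rangle/\sqrt n$ and $h_k=NYv_k/\sqrt n$, so Phase I is a function of $(Y,v_1)$. The component of $Y$ along $x^*x^{*T}$ is $\|b\|\sim\chi_n$. Its orthogonal component is standard Gaussian and independent of $b$.

The $\chi_n$ density has its maximum at $\sqrt{n-1}$, and this maximum is bounded by Stirling's formula. Its logarithm has second derivative at most $-1$. So it is at most an absolute constant times the $N(\sqrt{n-1},1)$ density. At the cost of that factor in all failure probabilities, we may assume that
\[
Y=\sqrt{n-1}\,x^*x^{*T}+W,
\]
where $W$ is a standard Gaussian symmetric matrix.

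Run the Lanczos recursion for $Y$ without stopping, for $k\le\log^2p$. Define
\[
m_k:=\langle v_k,x^*\rangle,\qquad q_k:=1-e_k=\sum_{j\le k}m_j^2,\qquad\Lambda:=\sqrt{2(n-1)/p},\qquad\zeta:=\frac{\log p}{\sqrt p}.
\]
Apply Lemma \ref{lem-fresh} to the single matrix $W$. Given the past, $\langle v_k,Wv_k\rangle$ is $N(0,1)$, and $g_k:=\sqrt2\,\Pi_kWv_k$ is standard Gaussian on $V_k^\perp$. So the variables $\gamma_k:=\langle g_k,w_k\rangle/\|w_k\|$ are independent $N(0,1)$ and independent of $v_1$. With high probability, for all these $k$,
\[
|m_1|,\quad|\gamma_k|/\sqrt p,\quad\big|\|g_k\|^2/p-1\big|,\quad|N-1|,\quad|\tau_k-m_k^2|\quad\text{are }O(\zeta).
\]
We work on this event. Since $v_{k+1}$ is the normalization of $\Lambda m_kw_k+g_k/\sqrt p$,
\begin{equation}\label{lanczos}
m_{k+1}=\frac{\Lambda e_km_k+\sqrt{e_k/p}\,\gamma_k}{\sqrt{1+\Lambda^2e_km_k^2+O(\zeta)}} .
\end{equation}

Let $k_0:=\lceil\log p/(4\log\Lambda)\rceil$. For $k\le k_0$, recursion \eqref{lanczos} gives $|m_k|\le C\zeta\Lambda^k$, and hence $q_k=O(p^{-1/2}\log^2p)$. Thus $M_k:=\sqrt p\,\Lambda^{1-k}m_k$ satisfies $M_{k+1}=M_k+\Lambda^{-k}\gamma_k+O(p^{-1/2}\log^3p)$, and
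\[
M_{k_0}=\sqrt p\,m_1+\sum_{k<k_0}\Lambda^{-k}\gamma_k+o(1).
\]
The term $\gamma_1/\Lambda$ is independent of $m_1$ and the other $\gamma_k$. So $\PP(|M_{k_0}|<s)\le\Lambda s+o(1)$ for each fixed $s>0$. Assume $|M_{k_0}|\ge s$. Changing the sign of $x^*$ if necessary, we have $m_{k_0}\ge s\Lambda^{k_0-1}/\sqrt p\ge csp^{-1/4}$.

Whenever $m_k\ge m_{k_0}$ and $p$ is large, \eqref{lanczos} reads
\begin{equation}\label{growth}
m_{k+1}=\Lambda m_k\big(1+O(q_k+p^{-1/5})\big).
\end{equation}
Let $k_1$ be the first $k$ with $q_k>5c_0$. Since $\Lambda\to\sqrt{2\alpha}>1.4$ and $c_0$ is small, induction gives $1.2m_k\le m_{k+1}\le2\Lambda m_k$ for $k_0\le k<k_1$. It follows that $k_1=O(\log p)$, that $q_{k_1}\le5c_0(1+4\Lambda^2)\le1/2$, and that
\begin{equation}\label{qm}
q_k\le q_{k_0}+4m_k^2,\qquad k_0\le k\le k_1 .
\end{equation}
In particular $m_{k_1}^2\ge1.2c_0$. As $\tau_k=m_k^2+O(\zeta)$, we get $k_0<K\le k_1$ and $c_0/2\le q_K\le1/2$. All $m_k$ with $k_0\le k\le K$ are positive, so
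\[
\|z^K-u_K\|\le2\sqrt{q_{k_0}}+O(K\sqrt\zeta)=o(1).
\]
Since $s$ was arbitrary, this proves i).

By \eqref{qm}, the error terms in \eqref{growth} have a bounded sum over $k_0\le k<k_1$. Therefore $1\ge m_{k_1}\ge c\Lambda^{k_1-k_0}m_{k_0}\ge cs\Lambda^{k_1-1}/\sqrt p$. Since $2\log\Lambda=\log(2n/p)+O(1/n)$, taking $s$ to be a small multiple of $\eta$ proves ii).
\end{proof}

\subsubsection{Analysis for Phase II}
The next lemma shows that the bound of Theorem \ref{thm-step} is attained at every step of Phase II.

\begin{lemma}\label{lem-II}
Assume Setup \ref{set-clean}, take $c_0$ as in Lemma \ref{lem-I}, and fix any $L$. With high probability,
\[
\dist(z^{k+1},x^*)^2=e_{k+1}+o(1)=F(e_k)+o(1),\qquad K\le k<K+L .
\]
\end{lemma}
\begin{proof}
Proposition \ref{prop-post} holds for all $k\le p^{1/3}$ at once, so it applies at these random times. Also $N=1+o(1)$ with high probability. Replacing $z^k$ by $-z^k$ replaces $d^k$ by $-d^k$. By Lemma \ref{lem-I} we may thus assume that $z^K=u_K+o(1)$ and $e_K\ge1/3$.

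Suppose that $z^k=u_k+o(1)$ and that $e_k$ is bounded below by a positive constant. Then $N-\|z^k\|^2=\bar e_k+o(1)$. By \eqref{ridge},
\[
\hat w_k=(\bar e_k^2I+4J^TJ/p)^{-1}2J^Ty/p .
\]
The vector $d^k$ is given by the same formula, with $z^k$ in place of $u_k$ and $(N-\|z^k\|^2)^2/N$ in place of $\bar e_k^2$. By Lemma \ref{lem-jac} i), $J/\sqrt p$ and $y/\sqrt p$ are bounded and change by $o(1)$ under this replacement. Hence $d^k=\hat w_k+o(1)$.

Now $d^k\in\R v_{k+1}$, and $\langle v_{k+1},w_k-\hat w_k\rangle=o(1)$ by Proposition \ref{prop-post}. Thus
\[
u_{k+1}-u_k=\langle v_{k+1},w_k\rangle v_{k+1}=d^k+o(1).
\]
This gives $z^{k+1}=u_{k+1}+o(1)$ and $e_{k+1}=\|w_k-\hat w_k\|^2+o(1)=F(e_k)+o(1)$. By \eqref{F-bounds}, $e_{k+1}$ is again bounded below by a positive constant, so the argument can be repeated $L$ times.
\end{proof}

\subsubsection{Complexity of Algorithm \ref{alg}}
\begin{theorem}[Complexity upper bound]\label{thm-upper}
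Let $\varepsilon=0$ and $n/p\to\alpha\in(1,\infty)$. There are $c_0$ and $L$, depending only on $\alpha$, with the following property. For $\eta\in(0,1)$ there is $C=C(\alpha,\eta)$ such that, for all large $p$ and each fixed $x^*\ne0$, with probability at least $1-\eta$,
\[
\dist(z^k,x^*)\le\epsilon\|x^*\|\qquad\text{for all }\epsilon\in(0,1/2]\text{ and all }k\ge T(\epsilon)+C .
\]
\end{theorem}
\begin{proof}
We may work under Setup \ref{set-clean}, on the events of Lemmas \ref{lem-jac}, \ref{lem-I} and \ref{lem-II}, using $\eta/2$ in Lemma \ref{lem-I}. For any $z$,
\[
b-Q(z)=2\bA(z)(x^*-z)+Q(x^*-z).
\]
If $\|z^k-x^*\|\le r_0$, a step of Phase III therefore gives $z^{k+1}-x^*=\frac12\bA(z^k)^+Q(x^*-z^k)$, where $^+$ denotes the pseudoinverse. By Lemma \ref{lem-jac}, $\|z^{k+1}-x^*\|\le C_1\|z^k-x^*\|^2$ for some $C_1=C_1(\alpha)\ge1$. The same holds with $-x^*$ in place of $x^*$.

By continuity and \eqref{F-bounds}, the iterates of $F$ starting from $1-c_0/3$ tend to zero. Since $F$ is nondecreasing and $e_K\le1-c_0/3$, Lemma \ref{lem-II} lets us choose $L$ so that $\dist(z^{K+L},x^*)\le\min\{r_0,1/(2C_1)\}$. Then $\dist(z^{K+L+j},x^*)\le2^{-2^j}$ for all $j\ge0$. This is at most $\epsilon/2\le\epsilon\|x^*\|$ once $j\ge\log_2\log(1/\epsilon)+2$. Lemma \ref{lem-I} ii) bounds $K$.
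\end{proof}

\begin{remark}
No such result holds for $\alpha<1$. If $n<p$, then $\bA(x^*)$ has full row rank almost surely, and the solutions of $Q(x)=b$ near $x^*$ form a manifold of dimension $p-n$.
\end{remark}

\section{The Optimal Rate for the Noisy Model}\label{sec-noise}
In this section $x^*$ is a fixed unit vector, and $\varepsilon\sim N(0,\varsigma^2I_n)$ is independent of the matrices, with $\varsigma>0$. The target is a global minimizer $\hat x$ of \eqref{LS}. Put
\[
\rho:=\varsigma\sqrt{p/(2n)},\qquad\cN:=\{x:\|x-x^*\|\le10\rho\}.
\]
We assume that, for a small constant $c>0$,
\begin{equation}\label{regime}
p\ge1/c\qquad\text{and}\qquad(1+\varsigma^2)p/n\le c .
\end{equation}
In the proofs, $\theta>0$ is a small parameter, and $c$ is so small in terms of $\theta$ that $c$, $\rho$ and $\sqrt{p/n}$ are at most $\theta$. The constant $c_\theta>0$ depends only on $\theta$. The constant $C$ and the constants in $O(\cdot)$ are absolute. We write $\cA(M):=(\langle A_i,M\rangle)_{i\in[n]}$ and $x\circ u:=(xu^T+ux^T)/2$.

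For an orthogonal projector $\Pi$ with $\Pi x^*=0$, define
\[
f_\Pi(x):=\frac1{4n}\|Q(x)-Q(\Pi x)-b\|^2 .
\]
This is the objective obtained by setting the blocks $\Pi A_i\Pi$ to zero. In particular $f_0=f$.

\begin{lemma}\label{lem-local}
Under \eqref{regime}, the following hold with probability at least $1-C\exp(-c_\theta p)$.
\begin{itemize}[leftmargin=20pt]
\item[i)] $\big|\|\varepsilon\|-\varsigma\sqrt n\big|\le\theta\varsigma\sqrt n$ and $\|\frac1n\sum_i\varepsilon_iA_i\|\le2(1+\theta)\rho$. For all symmetric $M,M'$ of rank at most four,
\begin{equation}\label{RIP}
\big|\tfrac1n\langle\cA(M),\cA(M')\rangle-\langle M,M'\rangle\big|\le\theta\|M\|_F\|M'\|_F .
\end{equation}
\item[ii)] For all $\Pi$ as above and all $x\in\cN$, both $\nabla^2f_\Pi(x)$ and $H(x)$ equal $I+x^*x^{*T}+O(\theta)$. The minimizer of $f_\Pi$ on $\cN$ is unique, lies within $6\rho$ of $x^*$, and is stationary.
\item[iii)] The global minimizers of $f$ are $\pm\hat x$, where $\hat x$ minimizes $f$ on $\cN$.
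\end{itemize}
\end{lemma}
\begin{proof}
i) The first bound is Gaussian concentration. Given $\varepsilon$, the matrix $\sum_i\varepsilon_iA_i/\|\varepsilon\|$ is standard Gaussian. Its norm exceeds $\sqrt{2p}+t$ with probability at most $2\exp(-t^2/2)$ \cite[Theorem II.11]{DS}, which gives the second bound.

For symmetric $M$ we have $\langle A_i,M\rangle=\langle B_i,M\rangle$. By \cite[Theorem 2.3]{CP}, if $n/p$ is large in terms of $\theta$, then $|\frac1n\|\cA(M)\|^2-\|M\|_F^2|\le\theta\|M\|_F^2$ for all symmetric $M$ of rank at most eight, with probability at least $1-C\exp(-c_\theta n)$. Polarization gives \eqref{RIP}.

ii) Let $\mathcal T(M):=M-\Pi M\Pi$. This orthogonal projection at most doubles the rank, and it fixes every $x^*\circ u$. With $E:=xx^T-x^*x^{*T}$ and $\|u\|=1$,
\[
\langle u,\nabla^2f_\Pi(x)u\rangle=\tfrac2n\|\cA\mathcal T(x\circ u)\|^2+\tfrac1n\langle\cA\mathcal T(E)-\varepsilon,\cA\mathcal T(uu^T)\rangle .
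\]
By i), the first term is $2\|x^*\circ u\|_F^2+O(\theta)=1+\langle x^*,u\rangle^2+O(\theta)$, and the second is $O(\rho)$. For $\Pi=0$, the first term is $\langle u,H(x)u\rangle$.

In particular $\nabla^2f_\Pi\succeq I/2$ on $\cN$. Also $\nabla f_\Pi(x^*)=-\frac1n\sum_i\varepsilon_iA_ix^*$ has norm at most $3\rho$. Strong convexity places the minimizer within $6\rho$ of $x^*$, in the interior of $\cN$.

iii) If $f(x)\le f(x^*)$, then $\|\cA(E)\|^2\le2\langle\varepsilon,\cA(E)\rangle$. By i), $(1-\theta)\|E\|_F^2\le4\sqrt2(1+\theta)\rho\|E\|_F$, so $\|E\|_F\le6\rho$. Moreover $\sqrt2\|E\|_F\ge\|x-x^*\|\|x+x^*\|\ge\dist(x,x^*)$. Hence $x\in\cN$ or $-x\in\cN$.
\end{proof}

\subsection{A lower bound for all Jacobian methods}
\begin{theorem}\label{thm-noise-lower}
For every $\gamma\in(0,1)$ there is $c=c(\gamma)>0$ such that the following holds under \eqref{regime}. For every Jacobian method, even one that is told $x^*$, with probability at least $1-\exp(-cp)$,
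\[
\dist(x,\hat x)\ge\big((1-\gamma)\rho\big)^{k+1}\qquad\text{for all }k\le cp\text{ and all }x\in{\rm span}\{x^*,x^1,\ldots,x^k\}.
\]
\end{theorem}
\begin{proof}
Start the Gram--Schmidt process from $V_0:=\R x^*$. Let $\cF_0$ be generated by the seed, $\varepsilon$ and $\bA(x^*)$. Then $b$ is $\cF_0$-measurable, and Lemma \ref{lem-fresh} applies. It suffices to bound $d_k:=\|\Pi_k\hat x\|$ from below.

Let $\bar x$ be an $\cF_k$-measurable minimizer of $f_{\Pi_k}$ on $\cN$. Define
\[
\bar w:=\Pi_k\bar x,\qquad r:=Q(\bar x)-Q(\bar w)-b,\qquad s:=\frac1n\sum_ir_i\Pi_kA_i\bar w .
\]
Both $\bar w$ and $r$ are $\cF_k$-measurable. By Lemma \ref{lem-fresh} and \eqref{cov}, given $\cF_k$, the vector $s$ is centered Gaussian on $V_k^\perp$ with covariance $\frac{\|r\|^2}{2n^2}(\|\bar w\|^2I+\bar w\bar w^T)$.

Let $P$ project orthogonally onto ${\rm span}\{\bar w,v_{k+1}\}$, and put $a:=\|r\|\|\bar w\|\sqrt{p/2}/n$. Since $k\le\theta p$, with probability at least $1-C\exp(-c_\theta p)$,
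\begin{equation}\label{fresh-s}
\|s\|=(1+O(\theta))a,\qquad\|Ps\|=O(\theta)a .
\end{equation}
Likewise, by conditioning on $\varepsilon$, we have $\|\Pi_0\nabla f(x^*)\|=(1+O(\theta))\rho$ with such a probability. Intersect these events, for all $k\le cp$, with the event of Lemma \ref{lem-local}. For small $c$, the total failure probability is at most $\exp(-cp)$.

On this intersection, \eqref{RIP} gives $\|r+\varepsilon\|=O(\rho\sqrt n)=O(\theta\varsigma\sqrt n)$. Hence $a=(1+O(\theta))\rho\|\bar w\|$. Stationarity of $\bar x$ means that $\sum_ir_i(A_i\bar x-\Pi_kA_i\bar w)=0$, so
\[
\nabla f(\bar x)=s+\frac1n\sum_i\langle\bar w,A_i\bar w\rangle A_i\bar x .
\]
By \eqref{RIP}, the last term is $\|\bar w\|^2\bar w+O(\theta\|\bar w\|^2)$. This is $O(\theta\rho\|\bar w\|)$, because $\|\bar w\|\le6\rho$.

By Lemma \ref{lem-local} ii), for every $x\in\cN$,
\begin{equation}\label{mean-value}
x-\hat x=\big(I-\tfrac12x^*x^{*T}+O(\theta)\big)\nabla f(x).
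\end{equation}
Apply this with $x=\bar x$. Since $s\in V_k^\perp$ is orthogonal to $x^*$,
\[
\Pi_k\hat x=\bar w-s+O(\theta\rho\|\bar w\|).
\]
Together with \eqref{fresh-s}, this yields $d_k\le(1+O(\theta))\|\bar w\|$ and
\[
d_{k+1}\ge\|(I-P)\Pi_k\hat x\|\ge(1-O(\theta))\rho\|\bar w\|\ge(1-O(\theta))\rho\,d_k .
\]
Finally, \eqref{mean-value} with $x=x^*$ gives $d_0=(1+O(\theta))\rho$. Choose $\theta$ to be a small multiple of $\gamma$.
\end{proof}

\subsection{A method attaining the bound}
Let $\Gamma(x):=x-H(x)^{-1}\nabla f(x)$ be the Gauss--Newton map. One evaluation costs one query.

\begin{theorem}\label{thm-noise-upper}
For every $\gamma\in(0,1)$ there is $c=c(\gamma)>0$ such that, under \eqref{regime}, the following holds with probability at least $1-\exp(-cp)$. Put $\lambda:=(1+\gamma)\rho$. For every $x^1\in\cN$, the iteration
\[
x^2=\Gamma(x^1),\qquad x^{k+1}=(1+\lambda^2)\Gamma(x^k)-\lambda^2x^{k-1}\quad(k\ge2)
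\]
satisfies $\|x^k-\hat x\|\le Ck\lambda^k$ for all $k\ge1$.
\end{theorem}
\begin{proof}
Work on the event of Lemma \ref{lem-local}. Let $S:=\frac1n\sum_i(\langle\hat x,A_i\hat x\rangle-b_i)A_i$, so that $S\hat x=\nabla f(\hat x)=0$. For a unit vector $u\perp\hat x$, inequality \eqref{RIP} gives
\[
\langle u,Su\rangle=-\langle u,x^*-\hat x\rangle^2+O(\theta\rho)-\frac1n\sum_i\varepsilon_i\langle u,A_iu\rangle .
\]
Hence $\|S\|\le2(1+O(\theta))\rho$.

For $x=\hat x+h\in\cN$, expanding the residuals as in the proof of \cite[Theorem 4.2]{FSYZ} gives
\[
H(x)h-\nabla f(x)=\frac1n\sum_i\langle h,A_ih\rangle A_ix-Sh .
\]
By \eqref{RIP}, the first term on the right is $O(\|h\|^2)$, and $H(x)-H(\hat x)=O(\|h\|)$. Consequently,
\begin{equation}\label{GN}
\Gamma(x)-\hat x=Mh+O(\|h\|^2),\qquad M:=-H(\hat x)^{-1}S,\qquad\|M\|\le2(1+O(\theta))\rho .
\end{equation}

Put $\widetilde M:=(1+\lambda^2)M/(2\lambda)$. Conjugation by $H(\hat x)^{1/2}$, which has condition number at most two, makes $\widetilde M$ symmetric. Its eigenvalues lie in $[-1,1]$ if $\theta$ is a small multiple of $\gamma$. So the Chebyshev polynomials of the second kind satisfy $\|U_j(\widetilde M)\|\le2(j+1)$.

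Let $y_k:=\lambda^{-k}(x^k-\hat x)$. By \eqref{GN}, $\|y_1\|+\|y_2\|\le C_1$ for an absolute constant $C_1$. As long as $x^k\in\cN$, we have for $k\ge2$
\[
y_{k+1}=2\widetilde My_k-y_{k-1}+R_k,\qquad\|R_k\|=O(\lambda^{k-1}\|y_k\|^2).
\]
The solution of this recursion, with $U_{-1}=0$, is
\[
y_k=U_{k-2}(\widetilde M)y_2-U_{k-3}(\widetilde M)y_1+\sum_{j=2}^{k-1}U_{k-1-j}(\widetilde M)R_j .
\]
Thus $\|y_k\|\le2k(C_1+\sum_{j=2}^{k-1}\|R_j\|)$. Since $\sum_{j\ge2}j^2\lambda^{j-1}=O(\theta)$, induction gives $\|y_k\|\le2(C_1+1)k$ for small $\theta$. This bound also gives $\|x^k-\hat x\|\le\rho$ for $k\ge2$, so the iterates stay in $\cN$.
\end{proof}

\begin{remark}
For fixed $\varsigma>0$ and large $p$, condition \eqref{regime} covers the regime $p^3\log(1+2n)/n\to0$ of \cite[Theorem 5.3]{FSYZ}. The proof given there bounds the limiting ratio of successive errors by a quantity that tends to zero as $n$ grows. Theorem \ref{thm-noise-lower} shows that, on a given data set, convergence is at best linear with rate about $\rho$ during the first $cp$ steps. It makes no claim as $k\to\infty$ with $p$ fixed. Such a restriction is unavoidable, because $p$ queries reveal all the matrices.

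A full Phase II step of GRNM differs from $\Gamma$ by $O(\beta\|h\|^{1+\delta})$. By \eqref{GN}, its local rate is at most $2(1+O(\theta))\rho$. So in this range its rate can be improved by a factor of about two at most.
\end{remark}

\section{Conclusion}\label{sec-con}
For noiseless real Gaussian measurements with $n/p\to\alpha\in(1,\infty)$, and in the stated range of accuracies, the number of Jacobians needed to solve \eqref{QMR} is $T(\epsilon)$ up to an additive constant. The two terms of \eqref{def-T} give the shortest possible lengths of the two phases of a method like GRNM. With Gaussian noise and many measurements, the best rate during the first $cp$ steps is linear and essentially equals $\varsigma\sqrt{p/(2n)}$. Our proofs use Gaussian conditioning. They leave open the cases of sub-Gaussian or complex matrices, the boundary $n=p+o(p)$, and methods that also evaluate exact Hessians.

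\end{document}
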